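# A Direct Proof of Polar Duality for $M$-Sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proper losses can be combined by taking $M$-sums of their superprediction sets. The central theorem of this calculus, due to Williamson and Cranko, says that the polar of an $M$-sum is a dual $M$-sum of the polars, and likewise for antipolars. We prove both halves at once by checking two inclusions from the definitions. The proof needs one elementary lemma, and uses neither gauges, set convergence, nor convexity. The theorem as printed admits negative weights, and can then fail. We prove the correct identities under the printed hypotheses and determine exactly when the printed ones hold; for superprediction sets they always do. Finally, the closure properties and Bayes risk formulas of the calculus follow from duality, with no minimax theorem.

**Keywords:** $M$-sums, polars, antipolars, recession cones, inverse addition, proper losses.

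## 1 Introduction

A proper loss is governed by a convex set, its superprediction set, so operations on convex sets give ways of building new losses. Williamson and Cranko (2023) developed this observation into a calculus with three ingredients:

1. the *$M$-sum*, a union of weighted Minkowski sums;
2. the *dual $M$-sum*, a union of weighted intersections;
3. the *antipolar*, which supplies a pseudo-inverse of a loss.

Their duality theorem (§6.8 of their paper) ties these together: taking polars or antipolars turns the first operation into the second. We give a short proof of that theorem.

The operations have a longer history. $M$-addition was introduced by Protasov (1997) and studied systematically by Gardner, Hug and Weil (2013) and Mesikepp (2016). Polarity between direct and inverse addition was studied by Seeger (1990). Penot and Zălinescu (2000) used gauges to treat the polar of a Minkowski sum, and stressed the role of recession cones. Up to a reflection, antipolarity is the copolarity of Rashkovskii (2017) and Schneider (2023).

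Section 2 fixes notation. Section 3 contains the whole proof of duality. Section 4 deals with negative weights. Section 5 derives the calculus of superprediction sets, and Section 6 concludes.

### 1.1 Context, Scope and What Is Simplified

The only earlier proof of the general theorem known to us is that of Williamson and Cranko.[^1] It rests on three prior results:

- a formula for the support function of an $M$-sum, obtained in the unbounded case through Painlevé–Kuratowski convergence;
- the identification of support functions with gauges or antigauges of polar sets;
- the description of the level sets of gauges and antigauges, taken from Penot and Zălinescu (2000).

The polar and antipolar are then computed separately. We keep one idea from that proof, which is to attach to a linear functional the vector of its extreme values on the summands. This vector is already a weight witnessing membership of the dual sum. Verifying that directly makes all three results unnecessary, and the verification does not depend on the direction of the inequalities.

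One qualification is needed. Read literally, both printed identities have one-dimensional counterexamples (Example 1), caused by negative weights. Theorem 2 proves the identities for non-negative weights, under weaker assumptions on the sets. Propositions 4 and 5 then treat every instance allowed by the printed hypotheses, and give necessary and sufficient conditions for the printed conclusions.

[^1]: Cranko (2021) extends parts of the theory to infinite dimensions. We have not compared our argument with the text of that thesis.

## 2 Preliminaries

### 2.1 Recession Cones and $M$-Sums

Let $X$ be a finite dimensional Euclidean space with dual $X^*$. The *recession cone* of $S\subseteq X$ is
$$\operatorname{rec}S:=\{d\mid S+d\subseteq S\}.$$
It contains $0$ and is closed under addition. *Epimultiplication* is defined by $\alpha\star S:=\alpha S$ for $\alpha\ne0$, and $0\star S:=\operatorname{rec}S$.

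For $M\subseteq\mathbb R^m$ and a tuple of sets $\mathbf S=(S_1,\dots,S_m)$, the *$M$-sum* and *dual $M$-sum* are
$$
\oplus_M(\mathbf S):=\bigcup_{\mu\in M}\sum_{i=1}^m\mu_i\star S_i,
\qquad
\oplus^*_M(\mathbf S):=\bigcup_{\mu\in M}\bigcap_{i=1}^m\mu_i\star S_i .
$$

### 2.2 Polars and Antipolars

The symbol $\preceq$ stands for $\le$ in the *convex case* and for $\ge$ in the *concave case*. For $y\in X^*$, we write "$y\preceq t$ on $S$" when $\langle y,x\rangle\preceq t$ for every $x\in S$. Put
$$S^\sharp:=\{y\in X^*\mid y\preceq1\text{ on }S\}.$$
This is the *polar* $S^\circ$ in the convex case and the *antipolar* $S^\diamond$ in the concave case. We abbreviate $\mathbf S^\sharp:=(S_1^\sharp,\dots,S_m^\sharp)$ and $M^\sharp_+:=M^\sharp\cap\mathbb R^m_{\ge0}$.

If $S$ is nonempty, closed and convex, and $0\notin S$, then $S^\diamond\neq\varnothing$. Indeed, the point $b\in S$ nearest the origin satisfies $\langle b,x-b\rangle\ge0$ for all $x\in S$, so $b/\|b\|^2\in S^\diamond$.

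## 3 The Polar of an $M$-Sum

We first note that epimultiplication scales linear inequalities in the expected way, even at zero. The zero case is classical for closed convex sets (Rockafellar, 1970, §14; Schneider, 2023, Lemma 4).

**Lemma 1.** *Let $S\subseteq X$ be nonempty and $t\in\mathbb R$.*

1. *If $y\preceq t$ on $S$ and $\alpha\ge0$, then $y\preceq\alpha t$ on $\alpha\star S$.*
2. *If $S^\sharp\ne\varnothing$ and $t\ge0$, then $t\star S^\sharp=\{y\mid y\preceq t\text{ on }S\}$.*

**Proof.** For a positive multiplier both claims are rescalings. For claim 1 with $\alpha=0$, take $x\in S$ and $d\in\operatorname{rec}S$. Then $\langle y,x+kd\rangle\preceq t$ for all $k\in\mathbb N$, so $\langle y,d\rangle\preceq0$.

For claim 2 with $t=0$, if $y\preceq0$ on $S$ then $S^\sharp+y\subseteq S^\sharp$. Conversely, each $x\in S$ satisfies $x\preceq1$ on $S^\sharp$, and hence $x\preceq0$ on $\operatorname{rec}(S^\sharp)$ by claim 1. ∎

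**Theorem 2 (Duality).** *Let $M\subseteq\mathbb R^m_{\ge0}$ be nonempty. In the convex case, assume each $S_i$ is bounded and contains $0$. In the concave case, assume $\varnothing\ne S_i\subseteq\operatorname{rec}S_i$ and $S_i^\diamond\ne\varnothing$. Then*
$$\oplus_M(\mathbf S)^\sharp=\oplus^*_{M^\sharp_+}(\mathbf S^\sharp).$$

**Proof.** ($\supseteq$) Let $y\in\bigcap_i\nu_i\star S_i^\sharp$ with $\nu\in M^\sharp_+$, and let $\mu\in M$. By Lemma 1, $y\preceq\nu_i$ on $S_i$, and so $y\preceq\mu_i\nu_i$ on $\mu_i\star S_i$. Adding gives $y\preceq\langle\nu,\mu\rangle\preceq1$ on $\sum_i\mu_i\star S_i$.

($\subseteq$) Let $y\preceq1$ on $\oplus_M(\mathbf S)$. Let $\nu_i$ be the supremum (convex case) or infimum (concave case) of $y$ on $S_i$.

We claim $0\le\nu_i<\infty$. In the convex case this is immediate. In the concave case, fix $\mu\in M$ and $b\in S_i$. A positive multiple of $b$ lies in $\operatorname{rec}(\mu_i\star S_i)$, namely $\mu_ib$ if $\mu_i>0$ and $b$ otherwise. That multiple is then a recession direction of $\sum_j\mu_j\star S_j$, on which $y\ge1$. Lemma 1(1) gives $\langle y,b\rangle\ge0$, proving the claim.

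For all $\mu\in M$ and $x_i\in S_i$ we have $\mu_ix_i\in\mu_i\star S_i$, and therefore
$$\sum_i\mu_i\langle y,x_i\rangle\preceq1.\tag{1}$$
Letting each $\langle y,x_i\rangle$ tend to $\nu_i$ shows $\nu\in M^\sharp_+$. By Lemma 1(2), $y\in\bigcap_i\nu_i\star S_i^\sharp$. ∎

**Remark 3 (Generality).** No topology on $X$ was needed except to see that $\nu_i<\infty$ in the convex case. If some $\mu\in M$ has $\mu_i>0$, this follows from (1) with $x_j=0$ for $j\ne i$, and $S_i$ need not be bounded. With that assumption in place of boundedness, the theorem holds for any dual pair of real vector spaces.

## 4 Negative Weights

Williamson and Cranko (2023, §6.8) state duality in the following form.

- **(P1)** If $M\subseteq\mathbb R^m$ and $A_i\subseteq X$ are compact convex sets with $0$ in their interiors, then $\oplus_M(\mathbf A)^\circ=\oplus^*_{M^\circ}(\mathbf A^\circ)$.
- **(P2)** If $N\subseteq\mathbb R^m_{\ge0}$ and $B_i\subseteq X$ are closed and shady, and $B_i\subseteq\operatorname{rec}B_i$, then $\oplus_N(\mathbf B)^\diamond=\oplus^*_{N^\diamond}(\mathbf B^\diamond)$.

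Here a set is *shady* if it is nonempty and convex, omits $0$, and is closed under multiplication by scalars $\ge1$.

In their §2.9, the antipolar of a subset of a cone is treated as a subset of the dual cone. If $N^\diamond$ is accordingly taken within $\mathbb R^m_{\ge0}$, then (P2) is a special case of Theorem 2, since $B_i^\diamond\neq\varnothing$ by §2.2. If negative weights are admitted, both statements can fail.

**Example 1.** Let $X=\mathbb R$. For (P1), take $m=1$, $M=[-1,1]$ and $A_1=[-1,2]$. The $M$-sum is $[-2,2]$, so the left side is $[-\frac12,\frac12]$. Since $A_1^\circ=[-1,\frac12]$, the right side is $[-1,1]$.

For (P2), take $N=\{(t,t)\mid t\ge1\}$, $B_1=[1,\infty)$ and $B_2=-B_1$. The $N$-sum is $\mathbb R$, so the left side is empty. The weight $(2,-1)\in N^\diamond$ contributes $[2,\infty)$ to the right side.

### 4.1 The Polar

That $M$-addition is sensitive to the orthants met by $M$ is well known (Gardner, Hug and Weil, 2013, §6; Mesikepp, 2016). The correct form of (P1) holds one orthant at a time.

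To compare $M^\circ$ with the polar of a piece of $M$, we use the classical bipolar theorem: $K^{\circ\circ}=K$ for every closed convex $K$ containing $0$ (Rockafellar, 1970, Theorem 14.5).

**Proposition 4.** *Assume the hypotheses of (P1). For each closed orthant $O$ of $\mathbb R^m$, let $P_O:=\oplus_{M\cap O}(\mathbf A)^\circ$. Then*
$$P_O=\oplus^*_{M^\circ\cap O}(\mathbf A^\circ),\tag{2}$$
*and*
$$\oplus_M(\mathbf A)^\circ=\bigcap_OP_O,\qquad \oplus^*_{M^\circ}(\mathbf A^\circ)=\bigcup_OP_O.\tag{3}$$
*Thus the identity in (P1) holds if and only if the sets $P_O$ all coincide. In particular, it holds if each $A_i=-A_i$ and $M$ is invariant under coordinate sign changes.*

**Proof.** The sets $A_i$ and $A_i^\circ$ are bounded, so $\star$ is ordinary multiplication. By changing the signs of coordinates of $\mathbb R^m$, and of the corresponding $A_i$, we may assume in (2) that $O=\mathbb R^m_{\ge0}$.

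Since $M^\circ$ is compact, the convex set $M^\circ-O$ is closed. It contains $0$, and its polar is $M^{\circ\circ}\cap O=M\cap O$. Hence $(M\cap O)^\circ=M^\circ-O$. It follows that $(M\cap O)^\circ_+$ contains $M^\circ\cap O$, and that each of its points is coordinatewise below a point of $M^\circ\cap O$. As $tA_i^\circ$ increases with $t\ge0$, these two sets of weights give the same dual sum. Theorem 2 now yields (2).

Equation (3) follows because the orthants cover $\mathbb R^m$ and the polar of a union is the intersection of the polars. Under the stated symmetries, $\oplus_{M\cap O}(\mathbf A)$ does not depend on $O$. ∎

### 4.2 The Antipolar

In the concave case, negative weights can only contribute points outside the antipolar.

**Proposition 5.** *Assume the hypotheses of (P2), with $N^\diamond$ taken in all of $\mathbb R^m$. Then $\oplus^*_{N^\diamond}(\mathbf B^\diamond)$ is the disjoint union of $\oplus_N(\mathbf B)^\diamond$ and*
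$$E:=\oplus^*_{N^\diamond\setminus\mathbb R^m_{\ge0}}(\mathbf B^\diamond).$$
*Thus the identity in (P2) holds if and only if $E=\varnothing$. In particular, it holds if $\operatorname{rec}N=\mathbb R^m_{\ge0}$, or if the $B_i$ all have the same recession cone.*

**Proof.** Theorem 2 gives the union. Its proof shows that members of $\oplus_N(\mathbf B)^\diamond$ are non-negative on every $B_i$. A member of $\nu_jB_j^\diamond$ with $\nu_j<0$ is negative on $B_j$, so the union is disjoint.

If $\operatorname{rec}N=\mathbb R^m_{\ge0}$, then $N^\diamond\subseteq\mathbb R^m_{\ge0}$ by Lemma 1(1), so $E=\varnothing$. If the $B_i$ share a recession cone, choose $b_i\in B_i$. Then $b=\sum_ib_i$ belongs to every $B_i$. Each $\nu\in N^\diamond$ has a positive coordinate, so a member of $E$ would be both positive and negative at $b$. ∎

## 5 Combining Proper Losses

Williamson and Cranko establish convexity, closure and orientation for both kinds of sum in turn. They compute the support function of the dual sum by conjugation and a minimax theorem. For superprediction sets, duality shortens this development too.

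### 5.1 Superprediction Sets

Let $C\subseteq X$ be a closed convex cone with dual $C^*=\{y\mid y\ge0\text{ on }C\}$. Assume neither cone contains a line, so that both have nonempty interior.

Let $\mathcal P(C)$ be the family of nonempty closed convex sets $S\subseteq C\setminus\{0\}$ with $S+C\subseteq S$. Such sets have $\operatorname{rec}S=C$, because a recession direction $d$ is the limit of the points $(x+kd)/k\in C$, for any $x\in S$.

The next lemma is known (see Schneider, 2023, Lemmas 3 and 4); we include its proof.

**Lemma 6.** *If $S\in\mathcal P(C)$, then $S^\diamond\in\mathcal P(C^*)$ and $S^{\diamond\diamond}=S$.*

**Proof.** The set $S^\diamond$ is nonempty by §2.2, and lies in $C^*$ by Lemma 1(1). By its definition it is closed and convex, omits $0$, and is stable under adding $C^*$. Also $S\subseteq S^{\diamond\diamond}$.

If $x\notin S$, separation gives $y$ with $\langle y,x\rangle<r:=\inf_{s\in S}\langle y,s\rangle$. By Lemma 1(1), $y\ge0$ on $C\supseteq S$, so $r\ge0$. For $y_0\in S^\diamond$ and small $\varepsilon>0$, the functional $(y+\varepsilon y_0)/(r+\varepsilon)$ lies in $S^\diamond$ and is less than $1$ at $x$. Hence $x\notin S^{\diamond\diamond}$. ∎

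**Theorem 7.** *Let $N\in\mathcal P(\mathbb R^m_{\ge0})$ and $B_1,\dots,B_m\in\mathcal P(C)$. Then $\oplus_N(\mathbf B)$ and $\oplus^*_N(\mathbf B)$ belong to $\mathcal P(C)$, and*
$$\oplus_N(\mathbf B)^\diamond=\oplus^*_{N^\diamond}(\mathbf B^\diamond),\qquad \oplus^*_N(\mathbf B)^\diamond=\oplus_{N^\diamond}(\mathbf B^\diamond).\tag{4}$$

**Proof.** Lemmas 1(2) and 6 give $t\star B_i=\{x\mid x\ge t\text{ on }B_i^\diamond\}$ for $t\ge0$. Hence the nonempty set
$$T:=\{(\mu,x_1,\dots,x_m)\mid\mu\in N,\ x_i\in\mu_i\star B_i\text{ for all }i\}$$
is closed and convex. Its image under $(\mu,x_1,\dots,x_m)\mapsto\sum_ix_i$ is $\oplus_N(\mathbf B)$, which is therefore convex. Like each $\mu_i\star B_i$, this image lies in $C$ and is stable under adding $C$.

Choose $y_i\in B_i^\diamond$, and choose $u\in\operatorname{int}C^*$ scaled so that $\langle u,x\rangle\ge\|x\|$ on $C$. With $z:=u+\sum_iy_i$, every point of $T$ satisfies
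$$\Big\langle z,\sum_ix_i\Big\rangle\ge\sum_i\big(\|x_i\|+\mu_i\big)>0.$$
So the image omits $0$. Moreover, a sequence in $T$ whose images converge is bounded, and so has a subsequence converging in $T$. Thus the image is closed, and $\oplus_N(\mathbf B)\in\mathcal P(C)$.

The first identity in (4) is Theorem 2, since $N^\diamond\subseteq\mathbb R^m_{\ge0}$. Now apply what has been proved to $N^\diamond$ and $\mathbf B^\diamond$. The set $\oplus_{N^\diamond}(\mathbf B^\diamond)$ belongs to $\mathcal P(C^*)$, and its antipolar is $\oplus^*_N(\mathbf B)$. Lemma 6 gives the remaining claims. ∎

### 5.2 Support Functions

The *concave support function* of $S\in\mathcal P(C)$ is $\rho_S(p):=\inf_{x\in S}\langle p,x\rangle$. On $C^*$ it is finite, non-negative and positively homogeneous.

**Corollary 8.** *Under the hypotheses of Theorem 7, for every $p\in C^*$,*
$$\rho_{\oplus_N(\mathbf B)}(p)=\rho_N\big(\rho_{B_1}(p),\dots,\rho_{B_m}(p)\big),\tag{5}$$
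$$\rho_{\oplus^*_N(\mathbf B)}(p)=\max\Big\{\rho_N\big(\rho_{B_1}(p_1),\dots,\rho_{B_m}(p_m)\big)\ \Big|\ p_i\in C^*,\ \sum_ip_i=p\Big\}.\tag{6}$$

**Proof.** The infimum of $p$ on $\mu_i\star B_i$ is $\mu_i\rho_{B_i}(p)$, including when $\mu_i=0$. Summing and taking the infimum over $\mu\in N$ gives (5).

By (4), the left side of (6) is at least $1$ exactly when $p=\sum_ip_i$ with $p_i\in\nu_i\star B_i^\diamond$ for some $\nu\in N^\diamond$. By Lemmas 1(2) and 6, the condition on $p_i$ says that $p_i\in C^*$ and $\rho_{B_i}(p_i)\ge\nu_i$. Since $N^\diamond$ is stable under adding $\mathbb R^m_{\ge0}$, a suitable $\nu$ exists exactly when
$$\rho_N\big(\rho_{B_1}(p_1),\dots,\rho_{B_m}(p_m)\big)\ge1.$$
By homogeneity, the threshold $1$ may be replaced by any $t>0$. The set in (6) is nonempty and all values involved are non-negative. Equality and attainment follow. ∎

To read this in terms of losses, take $C=\mathbb R^n_{\ge0}$ and $S\in\mathcal P(C)$. Each strictly positive probability vector $p$ attains its minimum on $S$ at some point $\ell(p)$. Then $\langle p,\ell(p)\rangle\le\langle p,\ell(q)\rangle$ for all such $p,q$, so $\ell$ is a proper loss with conditional Bayes risk $\rho_S$.

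Both sums therefore yield proper losses. Their Bayes risks are (5) and (6), and the sets defining their antipolar losses are given by (4). The supremum in (6) is attained, and no closure of the right side is needed.

## 6 Conclusion

Duality for $M$-sums comes down to scaling and adding linear inequalities. This explains why one proof covers polars and antipolars, why convexity plays no part, and why the signs of the weights matter. Once duality is available, the properties of the dual sum of superprediction sets follow from those of the direct sum.
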